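# Beyond Quadratic Costs, but How Far? Poles, Zeros, and the Limits of Bregman Divergence Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bregman divergence control gives explicit nonlinear regulators for nonquadratic costs, provided that the state and control penalties solve a Riccati-like equation. The designer picks one penalty and derives the other. We determine which penalties can be picked. The plant is stabilizable, with an invertible state matrix and $m$ independent inputs. The penalties are even and convex, and the state penalty is strongly convex.

The zeros decide the state penalty. Up to an added quadratic form, a penalty that is nonquadratic in every direction of an output $Cx$ is admissible if and only if that output has relative degree one and is minimum phase. The poles decide the control penalty. A separable, strongly convex penalty with curvature ratios $\kappa_1\le\dots\le\kappa_m$ is admissible after a periodic linear change of input coordinates if and only if $\mu_j^2\prod_{i\le j}(1-1/\kappa_i)<1$ for every $j$. Here $\mu_j$ is the largest Mahler measure of an unstable part of the plant on which the input matrix has rank at most $j$. A constant change suffices when the unstable eigenvalues have geometric multiplicity one. We also give an exact criterion for nonseparable penalties under a constant change, and a version of the separable bound for nonquadratic costs-to-go.

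## I. Introduction

The linear quadratic regulator accepts every pair of positive definite weights on every stabilizable plant. Hassibi, Hajar and Ghane [1] extended it to convex penalties by measuring the state with a Bregman divergence and requiring a quadratic cost-to-go. The result is an explicit nonlinear controller, with applications to sparse states and saturated inputs. The method has since been carried to $H_\infty$ control [2] and to tracking [3].

In this extension the two penalties are tied by a Riccati-like equation in an unknown matrix $M$. The works [1]–[3] give Hessian inequalities that test a candidate $M$, and convex programs that search for one. They do not identify the properties of the plant that make the search succeed. The state-cost theorem of [1] needs at least as many inputs as states. An underactuated version is announced there, and [3] still lists that case as future work. The saturating and exponential controllers of [1] are both demonstrated on stable plants.

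We therefore ask *how nonquadratic a given plant allows its penalties to be*. Our contributions are the following.

**A Normal Form:** The two penalties of any solution are Fenchel conjugates, up to explicit quadratic terms and a linear map (Theorem 1).

**Zeros and the State Cost:** Up to an added quadratic form, the admissible state penalties are those whose nonquadratic part acts on a minimum-phase output of relative degree one (Theorem 2). No underactuated plant accepts an elastic net on its full state.

**Poles and the Control Cost:** Under periodic changes of input coordinates, $m$ explicit inequalities decide whether a separable penalty is admissible (Theorem 3). Theorem 4 decides admissibility of an arbitrary even convex penalty under a constant change. Both proofs are constructive.

**Nonquadratic Costs-to-Go:** For separable control penalties, a relaxed form of the inequalities holds for every strongly convex, smooth cost-to-go (Theorem 5).

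Several ingredients come from earlier work. Theorem 1 applies Moreau's decomposition [4]. Theorem 2 adapts the link between minimum phase and feedback passivity [6]. For one input, the matrix inequality behind Theorem 3 has the Mahler measure threshold known from quantized control [7] and packet-loss filtering [8], and our iteration generalizes the modified Riccati iteration of [8].

For several inputs, the closest results concern communication. They include total-capacity conditions [9] and majorization conditions for Gaussian or fading channels [10], [11]. In [10], only the total capacity matters for a plant with one unstable cyclic block. Here such a plant can impose further inequalities, which depend on $B$. These resemble the Weyl–Horn inequalities [12], and the passage from conditions on invariant subspaces to a metric parallels Laffaille's theorem [13]. The Wronskian device used for periodic coordinates is familiar from subspace designs [14].

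## II. Preliminaries

### A. Notations

For symmetric $H$, write $|x|_H^2=x^\top Hx$. The conjugate transpose is $L^{\mathsf H}$ and the Fenchel conjugate is $\phi^*$. An eigenvalue is *unstable* if its modulus is at least one, and a matrix is *stable* if it has no such eigenvalue.

A *penalty* is a closed, convex, even function with values in $[0,\infty]$ that vanishes at the origin. The conjugate of a penalty is a penalty. We write $\phi\succeq H$ if $\phi-\frac12|\cdot|_H^2$ is convex. We write $\phi\preceq H$ if $\phi$ is finite and $\frac12|\cdot|_H^2-\phi$ is convex.

### B. The Bregman Controller

Consider $x_{k+1}=Ax_k+Bu_k+w_k$, with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and symmetric noise. The stage cost of [1] is $D_q(Ax_k+Bu_k,-w_k)+r(u_k)$, where $D_q$ is the Bregman divergence of $q$. Its conditional mean is $q(Ax_k+Bu_k)+r(u_k)$ plus a constant.

Requiring the cost-to-go to be $\frac12|x|_M^2$ with $M\succ0$ leads to

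$$p^*(\xi)+r^*(B^\top\xi)=\tfrac12\,\xi^\top AM^{-1}A^\top\xi,\qquad p=q+\tfrac12|\cdot|_M^2. \tag{1}$$

The resulting controller is $u=-\nabla r^*(B^\top A^{-\top}Mx)$. Our $M$ is twice that of [1]. The time-varying form of (1) is

$$p_{k+1}^*(\xi)+r_k^*(B^\top\xi)=\tfrac12\,\xi^\top AM_k^{-1}A^\top\xi,\qquad p_k=q_k+\tfrac12|\cdot|_{M_k}^2. \tag{2}$$

### C. Curvature and Conjugacy

We use three standard facts.

**Lemma 1.** Let $\phi$ and $f$ be closed, proper and convex.

- **Dual curvature** [5, Prop. 12.60]. For $H\succ0$, we have $\phi\succeq H$ if and only if $\phi^*\preceq H^{-1}$. In that case $\nabla\phi^*$ is Lipschitz.
- **Moreau's identity** [4]. $(f+\frac12|\cdot|^2)^*+(f^*+\frac12|\cdot|^2)^*=\frac12|\cdot|^2$.
- **Hessian test.** A function with Lipschitz gradient is convex if and only if its Hessian is positive semidefinite wherever it exists.

For a strongly convex penalty $r$, let $\mathcal H(r)$ be the closure of the set of Hessians of $r^*$. It is a nonempty compact set of positive semidefinite matrices.

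## III. Admissible Penalties and Their Normal Form

### A. Problem Statement

Call penalties $(q,r)$ a *Bregman pair* if $q$ is strongly convex and (1) holds for some $M\succ0$. Strong convexity plays the role of a positive definite state weight. Kinks and infinite values are allowed, as in the examples of [1]. A penalty is *admissible* if it belongs to a Bregman pair.

We also allow the control penalty to act in other coordinates $u=Tv$.

- The penalty $r$ is *admissible after mixing* if $r(T^{-1}\cdot)$ is admissible for some invertible $T$.
- It is *admissible after periodic mixing* if (2) holds with $r_k=r(T_k^{-1}\cdot)$, for periodic sequences of invertible $T_k$, matrices $M_k\succ0$ and strongly convex penalties $q_k$.

**Problem 1.** Describe the admissible state and control penalties in terms of the plant.

### B. Assumptions

The following is in force throughout.

**Assumption 1.** $A$ is invertible, $B$ has full column rank, and $(A,B)$ is stabilizable.

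### C. Solving the Riccati-Like Equation

Put $P=A^{-\top}MA^{-1}$, so that the right side of the first equation in (1) is $\frac12\xi^\top P^{-1}\xi$. Choose state and input coordinates in which $P=I$ and $B=[I\ \ 0]^\top$. The equation becomes

$$p^*(\xi_1,\xi_2)=\tfrac12|\xi_1|^2-r^*(\xi_1)+\tfrac12|\xi_2|^2 .$$

Convexity of $p^*$ gives $r^*\preceq I$, hence $r\succeq I$. Thus $r=f^*+\frac12|\cdot|^2$ for a penalty $f$. Moreau's identity then gives $p(y)=\frac12|y|^2+f(y_1)$. These steps are reversible. In the original coordinates they prove the following.

**Theorem 1 (Normal Form).** Let $M=A^\top PA\succ0$. Penalties $q,r$ satisfy (1) if and only if, for some penalty $f$ on $\mathbb R^m$,

$$q(y)=\tfrac12\,y^\top(P-A^\top PA)\,y+f(B^\top Py),\qquad r(u)=\tfrac12|Bu|_P^2+f^*(u). \tag{3}$$

### D. Discussion

Every admissible control penalty is strongly convex. The nonquadratic part of the state penalty sees only the $m$ outputs $B^\top Py$. Conjugacy also explains the examples of [1]: an $\ell_1$ term in $f$, for instance, corresponds to a box constraint in $f^*$.

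It remains to decide when $P$ can be chosen to make $q$ strongly convex.

## IV. Which Cost Functions Can Be Designed

### A. The State Cost and the Zeros

Call $d\ne0$ a *quadratic direction* of a penalty $\psi$ if $\psi$ minus some quadratic form is invariant under translations along $d$. The function $\psi$ is then quadratic on the line $\mathbb Rd$. Hence norms, and penalties with bounded domain, have no quadratic direction.

Every nonquadratic penalty can be written as

$$q(y)=\psi(Cy)+\tfrac12|y|_Q^2, \tag{4}$$

where $Q$ is symmetric, $C$ has full row rank, and the penalty $\psi$ has no quadratic direction. To see this, take $C$ with the fewest rows such that $q$ minus some quadratic form is invariant along $\ker C$. Then set $\psi=q\circ C^+$, with $C^+$ a right inverse of $C$.

**Theorem 2.** Let $C\in\mathbb R^{s\times n}$ have rank $s\ge1$, and let $\psi$ be a penalty with no quadratic direction. The function (4) is admissible for some symmetric $Q$ if and only if

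$$\operatorname{rank}CB=s\quad\text{and}\quad \operatorname{rank}\begin{bmatrix}A-zI&B\\ C&0\end{bmatrix}=n+s\ \text{ for all } |z|\ge1. \tag{5}$$

When (5) holds, there is $Q_0\succ0$, depending only on $(A,B,C)$, such that $Q=\epsilon Q_0$ works for every $\epsilon>0$ and every penalty $\psi$.

The proof is in Appendix B. Condition (5) says that the output has relative degree one and is minimum phase. The shape of $\psi$ plays no role.

Taking $C=I$ shows that, if $m<n$, neither $\|y\|_1+\epsilon|y|^2$ nor any state penalty with bounded domain is admissible.

### B. The Control Cost and the Poles

A *factor* of the plant is a nonzero complex matrix $L$ of full row rank such that $LA=A_LL$ for some $A_L$. The variable $Lx$ then follows the smaller plant $(A_L,LB)$. The factor is *unstable* if all eigenvalues of $A_L$ are unstable, in which case $LB\neq0$ by stabilizability. Define

$$\mu(L)=|\det A_L|,\qquad \mu_j=\max\{\mu(L): L\text{ unstable},\ \operatorname{rank}LB\le j\},$$

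with $\max\emptyset=0$. If $A$ is not stable, $\mu_m$ is its Mahler measure, the product of the moduli of its unstable eigenvalues.

By a *separable* penalty we mean $r(u)=\sum_i r_i(u_i)$, where each $r_i$ is a strongly convex penalty that is finite near zero. Let $\alpha_i=\min\mathcal H(r_i)$ and $\beta_i=\max\mathcal H(r_i)>0$. The *curvature ratio* of channel $i$ is

$$\kappa_i=\beta_i/\alpha_i\in[1,\infty].$$

For smooth $r_i$ this is $\sup r_i''/\inf r_i''$. It is infinite if $r_i$ has a kink, a bounded domain, or superquadratic growth. We number the channels so that $\kappa_1\le\dots\le\kappa_m$.

**Theorem 3.** A separable penalty is admissible after periodic mixing if and only if

$$\mu_j^2\prod_{i=1}^{j}\Bigl(1-\frac1{\kappa_i}\Bigr)<1,\qquad j=1,\dots,m. \tag{6}$$

If every unstable eigenvalue of $A$ has geometric multiplicity one, then (6) is also equivalent to admissibility after constant mixing.

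The proof is in Appendix D. One may regard $-\frac12\log(1-1/\kappa_i)$ as the capacity of channel $i$. A quadratic channel has infinite capacity, and a saturated one has none. Condition (6) asks that the best $j$ channels carry the entropy $\log\mu(L)$ of every unstable factor with at most $j$ effective inputs.

If mixing is not allowed, there is also an explicit test. Write $H_-=\operatorname{diag}(\alpha_i)$ and $H_+=\operatorname{diag}(\beta_i)$.

**Proposition 1.** Suppose $A$ has no eigenvalue on the unit circle, and let $(A_u,B_u)$ be the unstable block of its real spectral decomposition. A separable penalty is admissible if and only if

$$B_uH_+B_u^\top\prec\sum_{k\ge0}A_u^{-k}B_uH_-B_u^\top(A_u^{-k})^\top. \tag{7}$$

The condition is void if $A$ is stable.

### C. Nonseparable Control Costs

In what follows, $\theta$ denotes a vector with $1\ge\theta_1\ge\dots\ge\theta_m\ge0$, and $\Theta=\operatorname{diag}(\theta)$. Call $\theta$ a *profile* of a strongly convex penalty $r$ if some real $m\times m$ matrix $V$, possibly singular, satisfies

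$$\Theta\preceq V^\top HV\preceq I\qquad\text{for all }H\in\mathcal H(r).$$

Profiles depend only on $r$, and not on the plant.

For a matrix $Z$ with $m$ columns, let $\operatorname{piv}Z$ be the set of indices of columns that are not in the span of the preceding ones. Put

$$\pi_\theta(Z)=\prod_{i\in\operatorname{piv}Z}(1-\theta_i).$$

Since $\theta$ is ordered,

$$\operatorname{rank}Z\le j\quad\Longrightarrow\quad\pi_\theta(Z)\ge\prod_{i\le j}(1-\theta_i). \tag{8}$$

**Theorem 4.** A penalty $r$ is admissible after mixing if and only if it is strongly convex and there are a profile $\theta$ of $r$ and a real invertible $U$ such that

$$\mu(L)^2\,\pi_\theta(LBU)<1\qquad\text{for every unstable factor }L. \tag{9}$$

If every unstable eigenvalue has geometric multiplicity one, such a $U$ exists exactly when $\mu_j^2\prod_{i\le j}(1-\theta_i)<1$ for $j=1,\dots,m$.

The proof is in Appendix E.

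### D. When the Cost-to-Go Is Not Quadratic

The obstruction persists when the cost-to-go is only close to quadratic.

**Theorem 5.** Let $r$ be separable, let $q$ be any penalty, and let $w$ have finite second moment. Suppose that $h$ and a constant $c$ solve

$$h(x)+c=\inf_u\bigl\{r(u)+q(Ax+Bu)+\mathbb E\,h(Ax+Bu+w)\bigr\},$$

and that $M\preceq h\preceq\chi M$ for some $M\succ0$ and $\chi\geq1$. Then every unstable factor $L$ with $d$ rows and $\operatorname{rank}LB=j$ satisfies

$$\mu(L)^2\prod_{i\le j}\max\Bigl\{1-\frac{\chi}{\kappa_i},\,0\Bigr\}\le\chi^d. \tag{10}$$

The proof is in Appendix F. The case $\chi=1$ shows that dropping strong convexity of $q$ can gain at most the boundary of (6). If all $\kappa_i$ are infinite, a one-row factor gives $\chi\ge|\lambda|^2$ for every unstable eigenvalue $\lambda$, whatever the state penalty and the noise.

## V. Applications and Examples

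### A. Single-Input Plants

For $m=1$, mixing can be absorbed by rescaling $M$, and stabilizability forces the unstable eigenvalues to have geometric multiplicity one. So a separable penalty is admissible exactly when $\mu_1^2(1-1/\kappa)<1$.

The bang-bang and exponential penalties of [1] have $\kappa=\infty$. They are therefore admissible exactly on stable plants. For the pole $1.2$ used in the elastic-net example of [1], the condition is $\kappa<36/11$.

The double integrator

$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}$$

accepts every finite $\kappa$. On the state side, the output $cx_1+x_2$ has a zero at $1-c$. It can carry a nonquadratic penalty exactly when $0<c<2$. Position alone cannot carry one, and neither can velocity alone.

### B. Two Inputs

Let $A=\operatorname{diag}(2,1.2,1.1)$, and let $B$ have rows $(1,0)$, $(0,1)$, $(1,1)$. Then $\mu_1=2$ and $\mu_2=2.64$, so (6) reads

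$$\kappa_1<\tfrac43,\qquad (1-1/\kappa_1)(1-1/\kappa_2)<2.64^{-2}.$$

Neither inequality implies the other. After mixing, the second channel may saturate exactly when $\kappa_1<2.64^2/(2.64^2-1)\approx1.1675$.

Periodicity matters for repeated poles. Let $A=aI_2$ and $B=I_2$, with $a>1$. By (12) below, constant mixing works exactly when $a^2(1-1/\kappa_2)<1$. Periodic mixing works exactly when $a^4(1-1/\kappa_1)(1-1/\kappa_2)<1$. One quadratic channel and one saturated channel pass the second test and fail the first.

### C. A Squared Norm

Let $r(u)=\frac12\|u\|_{4/3}^2$ on $\mathbb R^2$, so that $r^*(v)=\frac12\|v\|_4^2$. The Hessians of $r^*$ at the coordinate vectors are $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$. Thus $\mathcal H(r)$ has no nonzero positive semidefinite lower bound.

However, for $\|v\|_4=1$ the second derivative of $r^*$ along $(1,1)$ is

$$3(v_1^2+v_2^2)-2(v_1^3+v_2^3)^2\in[1,3\sqrt2],$$

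by the Cauchy–Schwarz inequality. A rank-one $V$ gives the profile $(1/(3\sqrt2),0)$. This penalty is therefore admissible after mixing on every two-input plant with simple unstable eigenvalues and $\mu_2\le1.14$.

## VI. Conclusion

The freedom to choose one penalty in Bregman control has exact limits. Up to an added quadratic form, a state penalty may have any even convex shape, but only on a minimum-phase output of relative degree one. For a control penalty, the curvature variation that can be accommodated is determined by the unstable factors of the plant. We have treated the regulation equation of [1]. The $H_\infty$ equation of [2] contains a third penalty and is not covered here.

## Appendix

### A. Proof Ideas

On the state side, (3) makes $P$ a Lyapunov matrix for the dynamics that keep $B^\top Py$ at zero. On the control side, (2) reduces to two matrix inequalities, and determinants on a factor give the necessary conditions. For sufficiency we run a Riccati-type iteration. If it diverges, its normalized limit defines a factor that violates those conditions.

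### B. Proof of Theorem 2

We show that both statements are equivalent to the following.

**(Z)** There is $K$ such that $F=A+BK$ is stable and $CF=0$.

*(Z) implies (5).* The matrix $CBK=-CA$ has rank $s$, so $CB$ has rank $s$. Suppose $\xi^{\mathsf H}(A-zI)+\eta^{\mathsf H}C=0$ and $\xi^{\mathsf H}B=0$, with $|z|\ge1$. Then $\xi^{\mathsf H}A=\xi^{\mathsf H}F$. Multiplying the first equation on the right by $F$ gives $\xi^{\mathsf H}F(F-zI)=0$. Hence $\xi^{\mathsf H}A=0$, so $\xi=0$ and then $\eta=0$.

*(5) implies (Z).* Let $D$ be a right inverse of $CB$, and let the columns of $G$ span $\ker CB$. Put $A_0=(I-BDC)A$ and $B_0=BG$, so that $CA_0=0$ and $CB_0=0$. It suffices to show that $(A_0,B_0)$ is stabilizable.

Suppose $\zeta^{\mathsf H}A_0=z\zeta^{\mathsf H}$ and $\zeta^{\mathsf H}B_0=0$, with $|z|\ge1$. Set $\xi^{\mathsf H}=\zeta^{\mathsf H}(I-BDC)$. Since $I-DCB$ maps into $\ker CB$, we have $\xi^{\mathsf H}B=0$. Also
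$$\xi^{\mathsf H}(A-zI)=z\zeta^{\mathsf H}BDC.$$
Condition (5) forces $\xi=0$ and $\zeta^{\mathsf H}BD=0$. Thus $\zeta=0$.

*Admissibility implies (Z).* Let $\mathcal K=\ker B^\top P$. Comparing (3) with (4) shows that $\psi\circ C$ minus a quadratic form is invariant along $\mathcal K$. If $v\in\mathcal K$ and $Cv\ne0$, choose a right inverse with $C^+Cv=v$. Composing with $C^+$ shows that $Cv$ is a quadratic direction of $\psi$, a contradiction. Hence $\mathcal K\subset\ker C$.

For nonzero $v\in\mathcal K$, strong convexity and (3) give
$$0<2q(v)=|v|_P^2-|Av|_P^2.$$
Let $F$ be $A$ followed by the $P$-orthogonal projection onto $\mathcal K$. This projection is along the range of $B$, so $F=A+BK$ for some $K$. The map $F$ sends $\mathbb R^n$ into $\mathcal K$ and strictly contracts $\mathcal K$. It is therefore stable, and $CF=0$.

*(Z) implies admissibility.* Choose $Y\succ0$ with $F^\top YF\prec Y$. The space $\ker C\cap\operatorname{range}B$ has dimension $m-s$. Let $\mathcal K$ be its $Y$-orthogonal complement inside $\ker C$. Then $\mathbb R^n=\mathcal K\oplus\operatorname{range}B$.

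Let $\Pi$ project onto $\mathcal K$ along $\operatorname{range}B$. On $\ker C$ this projection is $Y$-orthogonal. For nonzero $v\in\mathcal K$, therefore,
$$|\Pi Av|_Y=|\Pi Fv|_Y\le|Fv|_Y<|v|_Y.$$
Put $P=\Pi^\top Y\Pi+\delta(I-\Pi)^\top(I-\Pi)$. For small $\delta>0$, the form $P-A^\top PA$ is positive definite on $\mathcal K$. Moreover $\mathcal K=\ker B^\top P$, so $C=\Gamma B^\top P$ for some $\Gamma$. By Finsler's lemma,
$$Q_0=P-A^\top PA+\gamma PBB^\top P\succ0$$
for large $\gamma>0$. Apply Theorem 1 with $\epsilon P$ in place of $P$ and with $f(z)=\psi(\Gamma z/\epsilon)+\frac{\gamma}{2\epsilon}|z|^2$. This yields (4) with $Q=\epsilon Q_0$. ∎

### C. Four Lemmas

Write $X_k=M_k^{-1}$ and $S_k=AX_kA^\top$. The first lemma is the Hessian condition of [1, Thm. 3], in the form needed for (2).

**Lemma 2.** Given a penalty $r_k$ and $M_k,M_{k+1}\succ0$, some strongly convex penalty $q_{k+1}$ solves (2) if and only if $r_k$ is strongly convex and

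$$S_k-X_{k+1}\prec BHB^\top\preceq S_k\qquad\text{for all }H\in\mathcal H(r_k). \tag{11}$$

*Proof.* Strong convexity of $r_k$ is necessary, as in Section III-C. The function
$$g(\xi)=\tfrac12|\xi|_{S_k}^2-r_k^*(B^\top\xi)$$
has Hessians $S_k-BHB^\top$. It is the conjugate of a penalty exactly when it is convex, which is the right inequality. In that case $q_{k+1}=g^*-\frac12|\cdot|_{M_{k+1}}^2$. By Lemma 1, this is strongly convex exactly when $g\preceq(1-\epsilon)X_{k+1}$ for some $\epsilon\in(0,1)$. By compactness, that is the left inequality. ∎

**Lemma 3.** If $S\succ0$ is Hermitian and $ZZ^{\mathsf H}\preceq S$, then $S-Z\Theta Z^{\mathsf H}\succeq0$ and
$$\det(S-Z\Theta Z^{\mathsf H})\ge\pi_\theta(Z)\det S.$$

*Proof.* Replacing $Z$ by $S^{-1/2}Z$, assume $S=I$. Let $E_j$ be the orthogonal projector onto the span of the first $j$ columns $z_1,\dots,z_j$, with $E_0=0$. The matrix $\sum_{i\le j}z_iz_i^{\mathsf H}$ is at most $I$ and has range in that span, so it is at most $E_j$. With $\theta_{m+1}=0$, summation by parts gives

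$$Z\Theta Z^{\mathsf H}=\sum_j(\theta_j-\theta_{j+1})\sum_{i\le j}z_iz_i^{\mathsf H}\preceq\sum_j\theta_j(E_j-E_{j-1}).$$

The projectors $E_j-E_{j-1}$ are mutually orthogonal. They have rank one for $j\in\operatorname{piv}Z$ and vanish otherwise. So $I-\sum_j\theta_j(E_j-E_{j-1})$ is positive semidefinite, with determinant $\pi_\theta(Z)$. ∎

Now fix a period $N$ and read indices modulo $N$. Consider the following system in $X_k\succ0$ and real invertible $T_k$:

$$BT_kT_k^\top B^\top\preceq S_k\prec X_{k+1}+BT_k\Theta T_k^\top B^\top. \tag{12}$$

We compare it with a condition on real invertible matrices $U_k$:

$$\prod_{k=0}^{N-1}\mu(L)^2\,\pi_\theta(LBU_k)<1\qquad\text{for every unstable factor }L. \tag{13}$$

**Lemma 4.** A solution of (12) satisfies (13) with $U_k=T_k$. Conversely, (12) has a solution if (13) holds for some $U_k$ and every $A^N$-invariant subspace of $\mathbb R^n$ is $A$-invariant.

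*Proof.* Multiply (12) by $L$ on the left and $L^{\mathsf H}$ on the right. Since $LS_kL^{\mathsf H}=A_L(LX_kL^{\mathsf H})A_L^{\mathsf H}$, Lemma 3 gives
$$\mu(L)^2\,\pi_\theta(LBT_k)\det(LX_kL^{\mathsf H})<\det(LX_{k+1}L^{\mathsf H}).$$
The product over a period is (13). We prove the converse in four steps.

*Step 1: reductions.* The inequality in (13) holds for all factors. This is immediate if $A_L$ is stable. Otherwise, projecting out the stable spectral subspace of $A_L$ gives an unstable factor $L'=EL$. It satisfies $\mu(L')\ge\mu(L)$ and $\operatorname{piv}(L'BU_k)\subset\operatorname{piv}(LBU_k)$, so the inequality for $L'$ implies the one for $L$.

There are only finitely many distinct inequalities, so they survive replacing $\theta$ by $(1-\epsilon)\theta$ for small $\epsilon$. A solution of (12) for the smaller vector is also a solution for $\theta$. We may thus assume $\theta_1<1$.

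*Step 2: the iteration.* Let $\mathcal F_{k,j}$ be the span of the first $j$ columns of $BU_k$, with $\mathcal F_{k,0}=\{0\}$. Set $\theta_0=1$ and $\theta_{m+1}=0$. For $Y\succeq0$, define the symmetric matrix $\Phi_k(Y)$ by

$$y^\top\Phi_k(Y)y=\sum_{j=0}^m(\theta_j-\theta_{j+1})\min_{v\in\mathcal F_{k,j}}|y+v|_Y^2.$$

The weights are nonnegative and sum to one. Hence $\Phi_k$ is monotone and positively homogeneous, and $0\preceq\Phi_k(Y)\preceq Y$. For fixed $y$, each minimum is an infimum of linear functions of $Y$. The expression is therefore upper semicontinuous in $Y$, and it is continuous on $Y\succ0$.

Suppose $Y=R^\top R$, with $R$ of full row rank, and let $E_j$ project orthogonally onto $R\mathcal F_{k,j}$. Summation by parts gives

$$\Phi_k(Y)=R^\top DR,\qquad D=I-\sum_{j=1}^m\theta_j(E_j-E_{j-1}),\qquad\det D=\pi_\theta(RBU_k). \tag{14}$$

Starting from $Y_k^{(0)}=I$, iterate
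$$Y_k^{(t+1)}=I+A^\top\Phi_k\bigl(Y_{k+1}^{(t)}\bigr)A.$$
By monotonicity, the iterates are nondecreasing in $t$.

*Step 3: boundedness.* Suppose they are unbounded. Divide by $\sum_k\operatorname{tr}Y_k^{(t)}$ and take a convergent subsequence. The limits $Y_k\succeq0$ are not all zero. From $Y_k^{(t)}\preceq Y_k^{(t+1)}$ and upper semicontinuity,

$$Y_k\preceq A^\top\Phi_k(Y_{k+1})A\preceq A^\top Y_{k+1}A. \tag{15}$$

Thus $\ker Y_{k+1}\subset A\ker Y_k$. Comparing dimensions around the period turns every inclusion into an equality. So $\ker Y_0$ is invariant under $A^N$, and hence under $A$. All the kernels therefore equal one proper $A$-invariant subspace.

Let $L$ be a real factor with this kernel, and write $Y_k=(G_kL)^\top G_kL$ with $G_k$ invertible. By (14) and (15),
$$G_k^\top G_k\preceq A_L^\top G_{k+1}^\top D_kG_{k+1}A_L,\qquad\det D_k=\pi_\theta(LBU_k).$$
Taking determinants and multiplying over a period gives $\prod_k\mu(L)^2\pi_\theta(LBU_k)\ge1$. This contradicts Step 1.

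*Step 4: construction.* The iterates therefore converge, to matrices $Y_k\succeq I$ satisfying $Y_k=I+A^\top\Phi_k(Y_{k+1})A$. Apply Gram–Schmidt to the columns of $BU_k$ in the inner product $Y_{k+1}$. This gives $W_k=BU_kR_k$, with $R_k$ invertible and upper triangular and $W_k^\top Y_{k+1}W_k=I$. Then
$$\Phi_k(Y_{k+1})=Y_{k+1}-Y_{k+1}W_k\Theta W_k^\top Y_{k+1}.$$
Direct multiplication shows that the inverse of this matrix is
$$S_k:=Y_{k+1}^{-1}+W_k\Theta(I-\Theta)^{-1}W_k^\top.$$
Set $X_k=A^{-1}S_kA^{-\top}=(Y_k-I)^{-1}$ and $T_k=U_kR_k(I-\Theta)^{-1/2}$. We obtain

$$S_k-BT_k\Theta T_k^\top B^\top=Y_{k+1}^{-1}\prec X_{k+1},$$
$$S_k-BT_kT_k^\top B^\top=Y_{k+1}^{-1}-W_kW_k^\top\succeq0.$$

This is (12). ∎

Finally, let $\gamma(\tau)=(1,\tau,\dots,\tau^{m-1})^\top$ and
$$U(\tau)=\bigl[\gamma(\tau),\ \gamma'(\tau),\ \dots,\ \gamma^{(m-1)}(\tau)\bigr].$$
This matrix is triangular with nonzero diagonal, so it is invertible.

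**Lemma 5.** If $Z\in\mathbb C^{d\times m}$ has rank $j\ge1$, then $\operatorname{piv}(ZU(\tau))=\{1,\dots,j\}$ for all but fewer than $m^2$ real values of $\tau$.

*Proof.* Choose $j$ independent rows of $Z$. Applied to $\gamma(\tau)$, they give $j$ linearly independent polynomials of degree less than $m$. The minor of $ZU(\tau)$ on these rows and the first $j$ columns is their Wronskian. It is a nonzero polynomial of degree at most $j(m-1)$. ∎

### D. Proof of Theorem 3

The set $\mathcal H(r)$ has least element $H_-$ and greatest element $H_+$. Also $\mathcal H(r(T^{-1}\cdot))=T\mathcal H(r)T^\top$. Absorb $H_+^{1/2}$ into $T_k$. By Lemma 2, admissibility after mixing of period $N$ is then exactly solvability of (12), with $\theta_i=1/\kappa_i$.

*Necessity.* Apply Lemma 4 and (8) to a factor attaining $\mu_j$. The $N$th power of the left side of (6) is less than one.

*Sufficiency with constant mixing.* If the unstable eigenvalues have geometric multiplicity one, there are only finitely many row spaces of unstable factors. By Lemma 5, a single $\tau$ satisfies
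$$\operatorname{piv}(LBU(\tau))=\{1,\dots,\operatorname{rank}LB\}$$
for all of them. Then (6) implies (13) with $N=1$, and Lemma 4 applies.

*Sufficiency with periodic mixing.* If $A$ is stable, the previous case applies. Otherwise $\mu_m\ge1$. Let $\rho<1$ be the largest left side in (6).

For every sufficiently large prime $N$, distinct eigenvalues of $A$ have distinct $N$th powers. The map $z\mapsto z^N$ is then injective on the spectrum of $A$, and its derivative does not vanish there. Hence $A$ is a polynomial in $A^N$, and the two matrices have the same invariant subspaces.

Take $U_k=U(k)$ for $k=0,\dots,N-1$, and fix any unstable factor $L$. By Lemma 5, all but fewer than $m^2$ terms of the product (13) are at most $\rho$. The remaining terms are at most $\mu_m^2$. The product is thus at most
$$\mu_m^{2m^2}\rho^{\,N-m^2}.$$
This bound does not depend on $L$ and is less than one for large $N$. Lemma 4 completes the proof. ∎

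### E. Proof of Theorem 4

*Necessity.* Suppose $r(T^{-1}\cdot)$ is admissible, and put $\widetilde B=BT$. By Lemma 2, $r$ is strongly convex and
$$S-X\prec\widetilde BH\widetilde B^\top\preceq S\qquad\text{for all }H\in\mathcal H(r).$$

Let $\overline H=(\widetilde B^\top S^{-1}\widetilde B)^{-1}$. Then $\widetilde B\overline H\widetilde B^\top\preceq S$. Multiplying the right inequality by $\widetilde B^\top S^{-1}$ and its transpose gives $H\preceq\overline H$ for all $H\in\mathcal H(r)$.

For a lower bound, use state coordinates in which $\widetilde B=[I\ \ 0]^\top$. The lower-right block of $X-S$, if present, is positive definite. By a Schur complement, the left inequality holds for a symmetric $H$ exactly when $H\succ H_0$, for a fixed symmetric $H_0$. Compactness gives $\epsilon>0$ such that $\underline H=H_0+\epsilon I$ lies below all of $\mathcal H(r)$. This matrix may be indefinite, but it satisfies
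$$S-X\prec\widetilde B\underline H\widetilde B^\top.$$

Diagonalize the two bounds simultaneously: $\overline H=EE^\top$ and $\underline H=E\Lambda E^\top$, where $\Lambda=\operatorname{diag}(\lambda_i)$ and $1\ge\lambda_1\ge\dots\ge\lambda_m$. Put $\theta_i=\max\{\lambda_i,0\}$, and let $J$ be the coordinate projector onto the indices with $\lambda_i>0$. The matrix $V=E^{-\top}J$ satisfies
$$\Theta=J\Lambda J\preceq V^\top HV\preceq J\preceq I,$$
so $\theta$ is a profile. Since $\Theta\succeq\Lambda$, the pair $(X,TE)$ solves (12) with $N=1$. Lemma 4 gives (9).

*Sufficiency.* Lemma 4 gives a solution $(X,T)$ of (12) with $N=1$. Let $V$ realize the profile, and put $T'=TV^\top$. Then
$$S-X\prec BT'HT'^\top B^\top\preceq S\qquad\text{for all }H\in\mathcal H(r).$$
Shrinking $T'$ slightly makes both inequalities strict, uniformly on the compact set $\mathcal H(r)$. We can then perturb $T'$ to an invertible matrix while keeping them. Lemma 2 shows that $r(T'^{-1}\cdot)$ is admissible.

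The last assertion follows from (8) in one direction. In the other, choose $U=U(\tau)$ as in Appendix D. ∎

### F. Proofs of Proposition 1 and Theorem 5

*Proposition 1.* By Lemma 2, we seek $S\succ0$ with
$$BH_+B^\top\preceq S,\qquad S-A^{-1}SA^{-\top}\prec BH_-B^\top.$$
Use coordinates in which $A=\operatorname{diag}(A_u,A_s)$, and denote the right side of (7) by $\Sigma$. Iterating the unstable block of the second inequality gives $S_u\prec\Sigma$. Together with the first inequality, this proves necessity.

Conversely, assume (7) and put
$$S_u=\Sigma-\epsilon\sum_{k\ge0}A_u^{-k}(A_u^{-k})^\top.$$
For small $\epsilon>0$, the unstable blocks of both inequalities hold strictly. Choose $S_s\succ0$ with $A_sS_sA_s^\top\prec S_s$, so that $S_s-A_s^{-1}S_sA_s^{-\top}\prec0$. By Schur complements, $S=\operatorname{diag}(S_u,tS_s)$ satisfies both inequalities for large $t$. ∎

*Theorem 5.* Put $p=q+\mathbb E\,h(\cdot+w)$, $X=M^{-1}$ and $S=AXA^\top$. Conjugating the Bellman equation, and using that $r$ is even, gives
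$$h^*(A^\top\xi)-c=p^*(\xi)+r^*(B^\top\xi).$$
Averaging translates preserves $h\succeq M$, so $p\succeq M$. Lemma 1 gives $0\preceq p^*\preceq X$ and $X/\chi\preceq h^*\preceq X$. Consequently,
$$S/\chi-X\preceq BHB^\top\preceq S\qquad\text{for all }H\in\mathcal H(r).$$
With $\widetilde B=BH_+^{1/2}$ and $\theta_i=1/\kappa_i$, this implies
$$\widetilde B\widetilde B^\top\preceq S,\qquad S-\widetilde B(\chi\Theta)\widetilde B^\top\preceq\chi X.$$

If $\chi\theta_1\ge1$, the left side of (10) is zero, because $j\ge1$. Otherwise, multiply both inequalities by $L$ and $L^{\mathsf H}$, and apply Lemma 3 and (8) with $\chi\theta$ in place of $\theta$. This gives
$$\mu(L)^2\prod_{i\le j}(1-\chi\theta_i)\,\det(LXL^{\mathsf H})\le\chi^d\det(LXL^{\mathsf H}),$$
which is (10). ∎
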